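# On forcing integer solutions in assignment type problems by adding constraints and variables

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The linear programming relaxation of a generalized assignment problem with $m$ machines splits at most $m$ jobs at every vertex. We study how far this number can be lowered by adding constraints and variables. The formulation must be independent of the costs and retain all feasible assignments, but it may exceed the capacities by a factor $\alpha$.

For relative job sizes in a fixed finite set we determine the exact threshold $\gamma$. At $\alpha=\gamma$ a small formulation has only integer vertices. For $\alpha<\gamma$ there are instances in which every formulation of polynomial size has a vertex with at least $m/(\log m)^{O(1)}$ split jobs, and every formulation with only integer vertices has size $\exp(m^{\Omega(1)})$. The threshold can be arbitrarily large, although rounding never needs more than a factor 2.

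For general machine restrictions on a fixed finite set of job types, integrality can be forced in polynomial size for all instances if and only if a matroid lies between the feasible and the tolerated sets of types.

**Key words:** mixed integer linear programming, assignment problems, extended formulations, matroids.

## 1. INTRODUCTION

Relaxations of assignment type problems tend to have mainly integer solutions. Benders and van Nunen [1] explained this by counting non-zero variables: a basic solution of the generalized assignment problem splits no more jobs than there are fully used machines. They also observed that a theory was lacking on how integer, or mainly integer, solutions can be forced by extra constraints or variables.

In this paper we give such a theory for cost-independent formulations and a fixed finite set of job sizes or job types. We allow some overload, as was acceptable in the application of [1]. One way of forcing integrality is classical: relax each machine's restriction to a matroid. We prove that, in the worst case, nothing else works. If the permitted overload is too small for a matroid, then no formulation of polynomial size improves the bound $m$ of [1] by more than a polylogarithmic factor. No complexity assumption is used.

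The closest earlier work is that of Tiwary, Verdugo and Wiese [16]. They proved a size bound $2^{\Omega(n/\log n)}$ for exact formulations with $n$ jobs of sizes 1 and 2 on machines of capacity 2. Since the loads are integers, this covers overload factors below $3/2$. They also constructed integral formulations of polynomial size with a factor $O(\log n)$. Our result shows that no constant factor is possible, even if $m^{1-\varepsilon}$ jobs may remain split. The bounds of [4] and [7] concern a different quantity, the number of variables that have to be declared integer.

Factors $\alpha\ge2$ present a particular difficulty. By the rounding theorem of Shmoys and Tardos [15], which builds on [8], the ordinary relaxation with oversized pairs removed lies between the convex hull of the feasible assignments and that of the assignments with doubled capacities. Lower bounds that hold for all polytopes between two given ones, as in [2], therefore give nothing. We have to use the integrality of the vertices of an unknown polytope. We do so by applying the lower bound for the matching polytope of Rothvoss [13], in the form given by Braun and Pokutta [3], repeatedly. Each application produces vertices with a new combination of jobs on many machines, and these vertices are the input of the next application.

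Section 2 treats the generalized assignment problem and reduces its lower bound to an exchange lemma, which is proved in Section 3. Section 4 deals with general machine restrictions. Section 5 contains extensions and open questions.

## 2. THE NUMBER OF SPLIT JOBS IN FORMULATIONS OF THE GENERALIZED ASSIGNMENT PROBLEM

There are $n$ jobs and $m$ machines. We scale all capacities to 1 and write $a_{ij}$ for the size of job $j$ on machine $i$. A linear cost has to be minimized subject to

$$\sum_j a_{ij}x_{ij}\le 1\qquad(i=1,\dots,m),\tag{1}$$

$$\sum_i x_{ij}=1\qquad(j=1,\dots,n),\tag{2}$$

$$x_{ij}\in\{0,1\}.\tag{3}$$

A *formulation* is a polytope of non-negative solutions of (2) that contains all solutions of (1)–(3). It has *size* $s\ge1$ if it is the projection of a polyhedron described by at most $s$ inequalities and any number of equations. It may depend on the $a_{ij}$ in any way, but not on the costs.

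Job $j$ is *split* in $x$ if $0<x_{ij}<1$ for some $i$. An *$(\alpha,k)$-formulation* is one in which every vertex $x$ has at most $k$ split jobs and satisfies

$$\sum_{j:\,x_{ij}=1}a_{ij}\le\alpha\qquad(i=1,\dots,m).$$

By [1], the ordinary relaxation is a $(1,m)$-formulation.

For a finite non-empty set $\mathcal S\subset(0,1]$ put

$$T=\lfloor1/\min\mathcal S\rfloor,\qquad p_h=\max\{p\in\mathcal S:p\le1/h\},\qquad\gamma=p_1+\dots+p_T .$$

**Theorem 1**

*(a) If every $a_{ij}$ belongs to $\mathcal S$ or exceeds 1, there is a $(\gamma,0)$-formulation of size $mn+m(T+1)$.*

*(b) For every $m$ there is an instance with $m$ identical machines and at most $m$ jobs, with sizes in $\mathcal S$, such that every $(\alpha,k)$-formulation of size $s$ with $\alpha<\gamma$ satisfies*

$$k+1>\frac{m}{\big(c\,(2^{T^2}+\ln(sm))\big)^{1600\,T^6}} .$$

*Here $c$ is an absolute constant.*

**Proof**

Part (a) is a standard construction; compare [16]. To (2) and $x\ge0$ add the valid inequalities

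$$\sum_{j:\,a_{ij}>1/h}x_{ij}\le h-1\qquad(i=1,\dots,m;\ h=1,\dots,T+1).$$

The rows belong to two laminar families, so the matrix is totally unimodular [14]. In an integer solution a machine has at most $T$ jobs. The $h$-th largest has size at most $1/h$, hence at most $p_h$. This proves (a).

For (b) we use a setting that will also serve in Section 4.

*The standard instance.* Let $W$ be a set of $w$ job types. Let $\mathcal A$ be a family of subsets of $W$ that contains all singletons and is hereditary, that is, closed under taking subsets. Take $m$ machines and $d=\lfloor m/(w+1)\rfloor$ jobs of each type. An $\mathcal A$-assignment gives each machine jobs of distinct types that form a member of $\mathcal A$.

Let $Q_0$ be a polytope of non-negative solutions of (2), of size $s$, that contains all $\mathcal A$-assignments and has at most $k$ split jobs at each vertex. Project $Q_0$ onto the variables of the first $d$ machines. Let $Q$ consist of the non-negative vectors that lie below a point of this projection. Then:

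- (Q1) $Q$ has size $s+2wd^2$.
- (Q2) $Q$ contains every partial $\mathcal A$-assignment to the first $d$ machines, because each remaining job can have a machine of its own.
- (Q3) Every vertex of $Q$ arises from a vertex of $Q_0$ by deleting coordinates or setting them to zero. In particular it has at most $k$ split jobs, and $\sum_ix_{ij}\le1$ on $Q$.

For even $N$, let $D_N$ be the matrix with entries

$$|M\cap\delta(O)|-\tfrac12 .$$

Its rows are the odd node sets $O$ and its columns the perfect matchings $M$ of the complete graph on $N$ nodes, and $\delta(O)$ is the set of edges leaving $O$. Braun and Pokutta [3] proved that $D_N$ has non-negative rank $2^{\Omega(N)}$.

Let $N$ be the least even integer with $N\ge c_0(2^w+\ln(sm))$. We choose the absolute constant $c_0\ge200$ so large that

$$\operatorname{rank}_+D_N>s+2wd^2+2 .\tag{4}$$

*Attainable families.* A *placement of shape* $C\subseteq W$ consists of one of the first $d$ machines and one job of each type in $C$. There are $d^{1+|C|}$ of them. A placement of shape $W$ is called a *kit*. For a kit $g$ we write $g(\tau)$ for its job of type $\tau$, and $g|C$ for its restriction to shape $C$.

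A point $x$ *holds* a placement with machine $i$ if $x_{ij}=1$ for all its jobs $j$. For a list of placements, *miss* denotes the minimum, over the vertices of $Q$, of the number of entries that are not held.

Let $K\ge N^{15}$ and $t\le d$ be powers of $N$. A hereditary family $\mathcal C$ is *$(K,t)$-attainable* if there is a probability distribution $\pi$ on placements such that:

- (A1) for $t$ independent samples from $\pi$, the expected miss is at most $t/K^{20}$;
- (A2) at least a fraction $1/K$ of all kits $g$ satisfy $\pi(g|C)\ge d^{-1-|C|}/K$ for every $C\in\mathcal C$.

**Lemma 1**

*(i) If $d\ge N^{301}$, then $\mathcal A$ is $(N^{15},t)$-attainable for some $t\ge d/N^{302}$.*

*(ii) Every member of an attainable family is the shape of a placement held by a vertex of $Q$.*

**Proof**

(i) Let $\pi$ choose a uniform $C\in\mathcal A$ and then a uniform placement of shape $C$. All kits satisfy the inequalities in (A2). Let $t$ be the largest power of $N$ not exceeding $d/N^{301}$. A given sample shares its machine or a job with another sample with probability at most $t(w+1)/d\le N^{-300}$. The samples that share nothing form a partial $\mathcal A$-assignment. By (Q2) this is a 0–1 point of $Q$, hence a vertex. So (A1) holds.

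(ii) By (A2), the placements of a shape $C\in\mathcal C$ have total probability at least $K^{-2}$. If no vertex held any of them, (A1) would fail. ∎

We write $S+a$ for $S\cup\{a\}$. The following lemma is proved in Section 3.

**Lemma 2 (exchange lemma)**

*Let $\mathcal C$ be $(K,t)$-attainable, with $t\ge(k+1)K^{80}$. Let $a,b,b'$ be distinct types outside $S\subseteq W$. Suppose that $S+a$ and $S+b+b'$ belong to $\mathcal C$, while $S+a+b$ and $S+a+b'$ do not. Then one of the last two sets can be added to $\mathcal C$, with all its subsets, so that the new family is $(N^5K,\ t/K^{80})$-attainable.*

*Completion of the proof of Theorem 1.* Suppose that

$$m\ge(k+1)N^{1600L^2}\tag{5}$$

for an integer $L\ge1$. Then, starting from $\mathcal A$, we can apply Lemma 2 up to $L$ times. Indeed $d\ge m/N$, the successive values of $K$ are $N^{15},N^{20},\dots$, and the final value of $t$ is at least

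$$m/N^{303+1000L+200L^2}\ge k+1 .$$

Next let $I$ and $J$ be members of the current family with $|J|=|I|+1$. We claim that at most $|I|^2$ applications give a family containing $I+e$ for some $e\in J\setminus I$.

Start with $R=I\cap J$ and $D=J\setminus I$. We keep $R\subseteq I$, $D\subseteq J\setminus I$ and $|R|+|D|=|I|+1$, with $R\cup D$ in the family. While $R\ne I$, perform the following round.

1. Choose $a\in I\setminus R$ and put $D_0=\emptyset$. Then $(R\cup D_0)+a$ is in the family.
2. As long as $D\setminus D_0$ contains two types $b,b'$, put $S=R\cup D_0$. Both $S+a$ and $S+b+b'$ are in the family. After at most one application of Lemma 2 we can add $b$ or $b'$ to $D_0$ and keep $(R\cup D_0)+a$ in the family.
3. When $|D_0|=|D|-1$, replace $R$ by $R+a$ and $D$ by $D_0$.

There are at most $|I|$ rounds, each with at most $|I|$ applications. At the end $R=I$ and $|D|=1$, which proves the claim.

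Now let $W$ be the disjoint union of $W_1,\dots,W_T$, where $W_h$ consists of $h$ types of size $p_h$. Let $\mathcal A$ consist of the subsets of the sets $W_h$. Since $hp_h\le1$, all $\mathcal A$-assignments are feasible. Take the standard instance, and let $Q_0$ be an $(\alpha,k)$-formulation of it with $\alpha<\gamma$.

Assume (5) with $L=T^3$. We augment the empty set successively from $W_1,\dots,W_T$. This takes at most $T^3$ applications and gives a set with one type from each $W_h$. By Lemma 1(ii) and (Q3), some vertex of $Q_0$ puts unsplit jobs of total size at least $\gamma$ on one machine, a contradiction. So (5) fails. As $w\le T^2$, this is (b). ∎

For fixed $\mathcal S$ and $\alpha<\gamma$, a formulation of polynomial size thus has $k\ge m/(\log m)^{O(1)}$, while $k=0$ requires $s\ge\exp(m^{\Omega(1)})$.

For $\mathcal S=\{1,\frac12,\dots,\frac1T\}$ the threshold is $1+\frac12+\dots+\frac1T$, which exceeds any given $\alpha$ when $T$ is large. We may also let $T=\lfloor(\ln m)^{1/9}\rfloor$. On the resulting instances, every formulation of polynomial size with $\alpha\le\frac19\ln\ln m$ has a vertex with $m^{1-o(1)}$ split jobs.

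## 3. THE EXCHANGE LEMMA

A machine that must choose between $a$ and the pair $b,b'$ can be used to imitate an edge in a matching problem. Since $Q$ is too small to describe matchings, it must have vertices in which many machines escape this choice. We have no control over which machines and jobs these are, and the two lemmas below deal with that. The first is rejection sampling. The second combines the conditioning argument of Raghavendra and Tan [12] with Marton's coupling [9].

**Lemma 3**

*Let $\pi$ satisfy (A1). Let $Z_1,\dots,Z_L$ be random tuples of placements, each of a fixed length at most three. Let $E_1,\dots,E_L$ be events such that*

$$\Pr(Z_\ell=z\text{ and }E_\ell\mid Z_1,\dots,Z_{\ell-1})\le K^{17}\pi(z)$$

*for all $\ell$ and $z$, where $\pi(z)$ is the product over the entries of $z$. If $3LK^{18}\le t$, then the list of all entries has expected miss at most*

$$t/K^{20}+3\sum_\ell\big(\Pr(\text{not }E_\ell)+e^{-K}\big).$$

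**Proof**

Fix $Z_1,\dots,Z_{\ell-1}$. Denote the left-hand side of the hypothesis by $\mu(z)$ and its total mass by $|\mu|$. Draw a fresh batch of $K^{18}$ independent tuples from $\pi$, and accept a tuple $z$ with probability $\mu(z)/(K^{17}\pi(z))$. The first accepted tuple equals $z$ with probability $\beta\mu(z)$, where

$$\beta=K^{-17}\sum_{0\le i<K^{18}}\big(1-|\mu|K^{-17}\big)^i\ge1-e^{-K}.$$

The conditional law of $Z_\ell$ is at least $\mu$. So we can couple $Z_\ell$ with the batch in such a way that it belongs to the batch with probability at least $|\mu|-e^{-K}$.

Do this successively for all $\ell$. The $Z_\ell$ have their prescribed joint law, and the batches together consist of at most $t$ independent samples from $\pi$. A vertex that attains the miss of these samples gives the bound. ∎

**Lemma 4**

*Let $Y_1,\dots,Y_r$ be exchangeable random variables with at most $e^H$ possible values. Suppose that the variables $X_\ell=\varphi(Y_\ell)$ are independent, for some function $\varphi$. Let $R,t'$ be positive integers with $Rt'\le r/2$. Then there is a $q\le(R-1)t'$ such that the conditional law $\lambda$ of $Y_{q+1}$ given $Y_1,\dots,Y_q$ has the following properties.*

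*(i) The expected total variation distance between $\varphi(\lambda)$ and the law of $X_1$ is at most $\sqrt{Rt'H/r}$.*

*(ii) On an extension of the probability space there are $Y'_1,\dots,Y'_{t'}$ which, given $Y_1,\dots,Y_q$, are independent with law $\lambda$, and which satisfy $\Pr(Y'_\ell\ne Y_{q+\ell})\le\sqrt{H/R}$.*

**Proof**

Let $h_q$ be the conditional entropy of $Y_{q+1}$ given $Y_{\le q}$. By exchangeability $H\ge h_0\ge h_1\ge\dots\ge0$. Hence some $q\in\{0,t',\dots,(R-1)t'\}$ has $h_q-h_{q+t'}\le H/R$.

By exchangeability and the independence of the $X_\ell$, the mutual information satisfies

$$(r-q)\,I(X_{q+1};Y_{\le q})\le I(X_{q+1},\dots,X_r;Y_{\le q})\le qH .$$

Pinsker's and Jensen's inequalities give (i).

For $\ell\le t'$, let $\lambda_\ell$ be the law of $Y_{q+\ell}$ given $Y_{<q+\ell}$. Its expected relative entropy with respect to $\lambda$ is $h_q-h_{q+\ell-1}\le H/R$. Generate $Y'_\ell$ from $Y_{q+\ell}$ by a maximal coupling of $\lambda_\ell$ and $\lambda$, using fresh randomness. Given $Y_{<q+\ell}$ and $Y'_{<\ell}$, the variable $Y'_\ell$ has law $\lambda$. This proves the conditional independence, and Pinsker's inequality gives the rest of (ii). ∎

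**Proof of Lemma 2**

Let $\pi$ witness the attainability of $\mathcal C$. Let $G$ be the set of kits that satisfy the inequalities in (A2), and let $\nu$ be the uniform distribution on $G$. Put

$$A=S+a,\qquad B=S+b+b',\qquad\eta=N^{-15}\ge1/K,\qquad r=t/K^{19}.$$

Then $r\ge(k+1)K^{61}$, and in particular $k\le\eta r$.

All densities below are taken with respect to uniform distributions. Thus $\nu$ and its marginals have density at most $K$. We shall use the fact that the density of a random variable, evaluated at that variable, is below $\eta$ with probability at most $\eta$.

*Step 1. Chains and blocks.*

A *chain* is a triple of kits $(g_1,g_2,g_3)$ with $g_1(b')=g_2(b')$ and $g_2(a)=g_3(a)$. Its *ends* are $g_1(b)$ and $g_3(b)$. With $g$ denoting a kit of law $\nu$, a random chain is drawn as follows.

1. Draw $(u,v)$ from the law of $(g(b'),g(a))$.
2. Draw $y,y'$ independently from the law of $g(b)$ given $g(b')=u$ and $g(a)=v$.
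3. Draw three kits independently from $\nu$, conditioned respectively on
$$g_1(b)=y,\ g_1(b')=u;\qquad g_2(b')=u,\ g_2(a)=v;\qquad g_3(b)=y',\ g_3(a)=v.$$

The use of conditionally independent copies is borrowed from dependent random choice [5]. Each of the three kits has law $\nu$. Write $f$ for the marginal densities of $\nu$, distinguished by their arguments, and $f^*$ for the density of $(y,y')$. Given its ends, the chain has density at most

$$\frac{K^5}{f(u,v)^2\,f(y,u)\,f(y',v)\,f^*(y,y')}\tag{6}$$

on the set of chains with these ends.

A *block* is drawn as follows. Draw $(u_0,v_0)$ in the same way as $(u,v)$. Draw $y_1,\dots,y_N$ independently from the law of $g(b)$ given $g(b')=u_0$ and $g(a)=v_0$. Each pair $(y_p,y_q)$ with $p<q$ is distributed like the ends of a random chain. For each edge $e=pq$ of the complete graph, draw independently a random chain $(g_{e1},g_{e2},g_{e3})$ conditioned on these ends. Finally, for each $C\in\mathcal C$, draw an independent *spare kit* $g_C$ from $\nu$. A block has at most $2N^2$ kits, each with law $\nu$.

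Take $r$ independent blocks. A block *clashes* if two of its kits have the same machine, or if it shares a job with another block.

Given the ends and the jobs $u,v$ of all its chains, the kits of a block are independent. A chain kit is then conditioned on a pair $\sigma$ of jobs, and it has any particular machine with probability at most $K/(d\,f(\sigma))$. The expectation of this bound is at most $K/d$, and the bound $K/d$ also holds for a spare kit. So two kits of a block have the same machine with probability at most $K/d$. Kits of different blocks have the same job of a given type with probability at most $K/d$.

Since $r\le d/K^{19}$, a block therefore clashes with probability at most

$$(2N^4+4N^4wr)K/d\le\eta^2 .$$

By Markov's inequality, with probability at least $1-\eta$ at most $\eta r$ blocks clash.

*Step 2. Every perfect matching is nearly held.*

For a perfect matching $M$ we list the following placements from every block:

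- $(g_{e1}|B,\ g_{e2}|A,\ g_{e3}|B)$ for $e\in M$;
- $(g_{e1}|A,\ g_{e2}|B,\ g_{e3}|A)$ for $e\notin M$;
- $g_C|C$ for $C\in\mathcal C$.

We apply Lemma 3 to these tuples, taken block by block and in the order shown. There are at most $N^2r$ tuples, and $3N^2rK^{18}\le t$.

For an edge $e$, let $E$ be the event that $f(u_0,v_0)$ and the four densities in the denominator of (6) are all at least $\eta$. It fails with probability at most $5\eta$.

Let $e\notin M$. Condition on $u_0,v_0$, all the $y_p$, all other chains and all other blocks. On $E$ the chain has density at most $(K/\eta)^5$. For a uniform chain with given ends, the three listed placements are independent and uniform. Indeed, they use neither end, and they use each of $u,v$ once.

Let $e\in M$. Condition on $u_0,v_0$, the earlier chains of $M$ and all other blocks. The edges of $M$ are disjoint, so the ends of $e$ keep their law given $(u_0,v_0)$. On $E$ they have density at most $(K/\eta)^2$, and the chain has density at most $(K/\eta)^7$ among all chains. For a uniform chain the three listed placements are again independent and uniform, since they use each of $y,y',u,v$ once.

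In both cases the tuple has, on $E$, conditional density at most $K^{14}$. Its kits lie in $G$, so by (A2) each value $z$ has conditional probability at most $K^{17}\pi(z)$ on $E$. This bound persists when we average to condition only on the earlier tuples. For a spare kit the bound $K^2\pi(z)$ always holds.

Lemma 3 now bounds the expected miss by

$$r/K+18N^2\eta r\le\tfrac12N^{-12}r .$$

Changing one block changes the miss by at most $2N^2$. By the bounded differences inequality [10], the miss exceeds $N^{-12}r$ with probability at most $\exp(-r/(8N^{28}))$. There are at most $N^N$ perfect matchings. Hence, with probability at least $1-2\eta$,

$$\text{at most }\eta r\text{ blocks clash, and the list of every }M\text{ has miss at most }N^{-12}r.\tag{7}$$

*Step 3. A vertex with a new shape.*

Fix blocks that satisfy (7). Let $x[g,\tau]$ be the variable that assigns the job $g(\tau)$ to the machine of $g$. For a block, let $\Phi(x)$ be the sum of the following affine functions:

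- for each chain kit $g$,
$$2-2x[g,a]-x[g,b]-x[g,b']+3\sum_{\tau\in S}(1-x[g,\tau]);$$
- for each edge $e$, the two functions
$$1-x[g_{e1},b']-x[g_{e2},b'],\qquad1-x[g_{e2},a]-x[g_{e3},a];$$
- for each node $p$,
$$1-\sum_{q>p}x[g_{pq,1},b]-\sum_{q<p}x[g_{qp,3},b].$$

For an odd node set $O$ put

$$\Psi(x)=\sum_{C\in\mathcal C}\sum_{\tau\in C}(1-x[g_C,\tau]),\qquad F_O(x)=\sum_{e\in\delta(O)}x[g_{e1},b]+\Phi(x)+N^8\Psi(x).$$

On $Q$ we have $\Phi\ge-5N^2$ and $\Psi\ge0$. The number $F^0=F_O(0)$ depends neither on $O$ nor on the block, and $F^0\le2N^{10}$. A bar will denote the average over the $r$ blocks.

We claim that $\bar F_O(x^*)<3/4$ for some odd set $O$ and some vertex $x^*$ of $Q$.

For each $M$ choose a vertex that attains the miss of its list. Call a block *complete* if it does not clash and this vertex holds all its listed placements. By (7), the fraction $\zeta_M$ of incomplete blocks is at most $2N^{-12}$. Let $x^M$ be the 0–1 vector of the listed placements of the complete blocks. It lies in $Q$, because $Q$ is closed downwards.

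On a complete block $F_O(x^M)=|M\cap\delta(O)|$. On any other block all variables vanish at $x^M$, since complete blocks share no job with other blocks. Therefore

$$\bar F_O(x^M)-\tfrac34=(1-\zeta_M)\big(|M\cap\delta(O)|-\theta_M\big),\qquad\theta_M=\frac{3/4-\zeta_MF^0}{1-\zeta_M}\ge\frac12 .$$

Suppose that all functions $\bar F_O-3/4$ were non-negative on $Q$. By Farkas' lemma, as in Yannakakis [17], and by (Q1), the matrix of their values at the points $x^M$ would have non-negative rank at most $s+2wd^2+1$. Dividing column $M$ by $1-\zeta_M$ and adding the non-negative matrix $(\theta_M-\frac12)$, of rank at most one, gives $D_N$. This contradicts (4) and proves the claim.

Fix such $O$ and $x^*$. We distinguish three kinds of blocks.

- A block is *exceptional* if it clashes or contains a job that is split in $x^*$. A job lies in at most one non-clashing block, so there are at most $\eta r+k\le2\eta r$ exceptional blocks.
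- A block is *improved* if it is not exceptional and $x^*$ holds $g|(S+a+b)$ or $g|(S+a+b')$ for one of its chain kits $g$.
- The other blocks are *ordinary*.

In an ordinary block every term of $\Phi(x^*)$ is a non-negative integer. For the kit terms this holds because the block is not improved. For the other terms it follows from $\sum_ix^*_{ij}\le1$, the machines being distinct.

Suppose that $\Phi(x^*)=0$ in an ordinary block. Then, of the three variables $x^*[g,a]$, $x^*[g,b]$, $x^*[g,b']$ of a chain kit, either just the first equals 1 (state $A$) or just the last two equal 1 (state $B$). The edge terms show that every chain has states $(B,A,B)$ or $(A,B,A)$. The node terms show that the chains of the first kind form a perfect matching, and this matching meets $\delta(O)$.

Thus $F_O(x^*)\ge1+N^8\Psi(x^*)$ in every ordinary block. If $\xi$ is the fraction of blocks that are not ordinary, we obtain

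$$\tfrac34>1-(1+5N^2)\,\xi+N^8\bar\Psi(x^*).$$

Consequently

$$\xi\ge\frac1{24N^2},\qquad\bar\Psi(x^*)\le6N^{-6}.\tag{8}$$

*Step 4. The new distribution.*

Regard the blocks as random again. Choose $x^*$ as above if (7) holds, and as an arbitrary vertex otherwise.

A block has at most $3N^2$ pairs consisting of the position of a chain kit and one of the shapes $S+a+b$, $S+a+b'$. By (8) we can fix one such pair, with shape $C^*$, for which the expected fraction of blocks where $x^*$ holds the corresponding placement is at least

$$(1-2\eta)\Big(\frac1{24N^2}-2\eta\Big)\frac1{3N^2}\ge\frac1{80N^4}.$$

Let $\mathcal C'$ consist of $\mathcal C$ and all subsets of $C^*$. For $C\in\mathcal C'\setminus\mathcal C$, let $g_C$ denote the chain kit in the chosen position. For every $C\in\mathcal C'$, put $o_C=1$ if $x^*$ holds $g_C|C$ and $o_C=0$ otherwise.

In a non-exceptional block, the number of $C\in\mathcal C$ with $o_C=0$ is at most $\Psi(x^*)$. In any block it is at most $N$. So for a uniformly chosen block

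$$\Pr(o_{C^*}=1)\ge\frac1{80N^4},\qquad\sum_{C\in\mathcal C}\Pr(o_C=0)\le6N^{-6}+4N\eta\le7N^{-6}.\tag{9}$$

Put the blocks in a uniformly random order. For the $\ell$-th block let $Y_\ell=(g_C,o_C)_{C\in\mathcal C'}$ and $X_\ell=(g_C)_{C\in\mathcal C'}$. The $Y_\ell$ are exchangeable and the $X_\ell$ are independent. Each $Y_\ell$ has at most $(2d^{w+1})^{2^w}\le e^K$ values. Apply Lemma 4 with

$$H=K,\qquad R=K^{57},\qquad t'=r/K^{61}=t/K^{80}.$$

Let $\Delta$ be the distance in Lemma 4(i). Let $\epsilon$ be the expected fraction of indices $\ell\le t'$ with $Y'_\ell\ne Y_{q+\ell}$, given $Y_{\le q}$. Then $\mathbb E\Delta\le1/K$ and $\mathbb E\epsilon\le K^{-28}$. By (9) and averaging, we can fix a value of $Y_{\le q}$ for which

$$\lambda(o_{C^*}=1)-\sum_{C\in\mathcal C}\lambda(o_C=0)-N\Delta-K^{27}\epsilon\ \ge\ \frac1{100N^4}.\tag{10}$$

Put $K'=N^5K$. Inequality (10) implies $\epsilon\le K^{-27}\le(K')^{-20}$.

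Define $\pi'$ as follows. Draw $(g_C,o_C)_C$ from $\lambda$ and draw a uniform $C\in\mathcal C'$. Return $g_C|C$ if $o_C=1$, and a placement of empty shape otherwise.

We can generate $t'$ independent samples of $\pi'$ from $Y'_1,\dots,Y'_{t'}$. Whenever $Y'_\ell=Y_{q+\ell}$, the $\ell$-th sample is held by $x^*$. The expected miss is therefore at most $\epsilon t'$. This is (A1) for $(K',t')$.

It remains to verify (A2). Call a placement of shape $C$ *rare* if its probability under $\pi'$ is less than $d^{-1-|C|}/K'$. The rare placements of one shape have total probability at most $1/K'$. Since $|\mathcal C'|\le N$,

$$\lambda(o_C=1\text{ and }g_C|C\text{ is rare})\le N/K'\qquad(C\in\mathcal C').$$

Under $\lambda$, the law of each $g_C$ is within distance $\Delta$ of $\nu$. Hence, for $C\in\mathcal C$,

$$\nu(g|C\text{ is rare})\le\lambda(o_C=0)+N/K'+\Delta .$$

All new shapes use the same kit, and $o_{C^*}=1$ implies $o_C=1$ for each of them. Hence

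$$\nu(g|C\text{ is rare for no }C\in\mathcal C'\setminus\mathcal C)\ge\lambda(o_{C^*}=1)-|\mathcal C'\setminus\mathcal C|\,N/K'-\Delta .$$

Together with (10), these inequalities show that the kits with no rare restriction to a member of $\mathcal C'$ have $\nu$-probability at least

$$\frac1{100N^4}-\frac{N^2}{K'}\ge N^{-5}.$$

Since $G$ contains at least a fraction $1/K$ of all kits, they form at least a fraction $1/K'$ of all kits. So $\mathcal C'$ is $(K',t')$-attainable. ∎

## 4. THE NUMBER OF SPLIT JOBS UNDER GENERAL MACHINE RESTRICTIONS

Sizes played no role in the exchange lemma. It therefore also covers machines with several resources, incompatible products or set-up restrictions.

Let $W$ be a set of $w$ types. Let $\mathcal A\subseteq\mathcal B$ be hereditary families of subsets of $W$ that contain all singletons. In an instance, each pair of a machine and a job is either forbidden or has a type in $W$. A set of jobs is *feasible* on a machine if their types there are distinct and form a member of $\mathcal A$. It is *tolerated* if the same holds with $\mathcal B$.

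A *$(\mathcal B,k)$-formulation* is a polytope of non-negative solutions of (2) that contains all feasible assignments. Each of its vertices must have at most $k$ split jobs, and the unsplit jobs on every machine must form a tolerated set.

**Theorem 2**

*(a) Suppose that the family $\mathcal I$ of independent sets of some matroid on $W$ satisfies $\mathcal A\subseteq\mathcal I\subseteq\mathcal B$. Then every instance has a $(\mathcal B,0)$-formulation of size $mn+m2^w$.*

*(b) Suppose that there is no such matroid. Then for every $m$ there is an instance with $m$ identical machines and at most $m$ jobs in which every $(\mathcal B,k)$-formulation of size $s$ satisfies*

$$k+1>\frac{m}{\big(c\,(2^w+\ln(sm))\big)^{1600\cdot4^w}},$$

*where $c$ is an absolute constant.*

**Proof**

(a) Take (2) and $x\ge0$, and set the forbidden variables to zero. For every machine $i$ and every $U\subseteq W$, require that the variables $x_{ij}$ with type in $U$ sum to at most the rank of $U$. For each machine this describes the polytope of the matroid in which jobs of the same type are parallel. The whole system describes a face of the intersection of two matroid polytopes, which is integral by Edmonds' theorem [14]. Its integer points include all feasible assignments, and each of them is tolerated.

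(b) Take the standard instance and assume (5) with $L=2^w$. Starting from $\mathcal A$, apply Lemma 2 as long as suitable $S,a,b,b'$ exist. Each application enlarges the family, so the process stops after at most $2^w$ steps, with an attainable family $\mathcal I\supseteq\mathcal A$.

In $\mathcal I$ the augmentation procedure of Section 2 succeeds without any further application of Lemma 2. Hence $\mathcal I$ is the family of independent sets of a matroid. Lemma 1(ii) and (Q3) give $\mathcal I\subseteq\mathcal B$. This is a contradiction, so (5) fails. ∎

For fixed $W$, the possibility of forcing integrality in polynomial size on all instances is thus decided by a finite test on a single machine.

## 5. EXTENSIONS AND COMMENTS

Spare capacity below the threshold does save a constant factor. Replace the constraints (1) by their sums over groups of at most $h$ machines. The count of [1] shows that this is an $(h,\lceil m/h\rceil)$-formulation. Theorem 1 leaves only a polylogarithmic factor between this construction and the best formulation of polynomial size. We do not know whether that factor can be removed from the lower bound. No attempt was made to optimize the exponents.

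Small jobs make rounding easy, as was noted in [1], but they do not make forcing easy. For $\mathcal S=\{\frac1h,\dots,\frac1T\}$, rounding by [15] exceeds a capacity by at most $1/h$. The threshold for forcing is $1+\frac1{h+1}+\dots+\frac1T$, which is unbounded in $T$.

For unrestricted job sizes, the least factor that permits integral formulations of polynomial size lies between $\Omega(\log\log n)$, by Theorem 1, and $O(\log n)$, by [16]. We have not closed this gap. Our proof loses at least a polylogarithmic factor in the number of machines at every exchange, and this limits the number of exchanges.

The lower bounds concern formulations that are chosen before the costs are known and that retain all feasible assignments. They do not apply to cuts generated for one particular cost vector, or to constraints that discard symmetric solutions.

Finally, the fact that the formulation is linear enters only through the rank argument in Step 3. The recent preprint [11] states that $D_N$ also has exponential positive semidefinite rank. Granting that result, the factorization theorem of [6] extends both lower bounds to compact sets with semidefinite formulations, with extreme points in place of vertices. Theorems 1 and 2 do not depend on it.
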